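\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\bs}{\boldsymbol}

\title{\LARGE\bf A Short Stability Proof for Riccati Observers of
Second-Order Bearing-Persistently Exciting Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the observer theorems of
Tang, Fidan, Johansson, M{\aa}rtensson and Hamel. The vehicles are double
integrators with known accelerations, they measure bearings over a fixed
undirected graph, and one of them knows its position. If the formation is
bearing persistently exciting (BPE), the error of the centralized Riccati
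observer is globally exponentially stable. If, in addition, each bearing is
persistently exciting or constant, the same holds for the decentralized
cascade. The proof uses neither observability Gramians nor existing bounds
on Riccati solutions. A low-pass filter of the output matrix defines an
explicit weight, and the weighted trace of the Riccati solution satisfies a
stable scalar differential inequality. Local exponential stability of the
observer-based tracking controller also follows, for desired BPE formations
whose bearings are persistently exciting or constant and whose edge lengths
are bounded away from zero.
\end{abstract}

\section{INTRODUCTION}

A camera tells a vehicle in which direction a neighbor lies, but not how far
away it is. For a static network, bearing rigidity determines when these
directions fix the configuration up to translation and scale \cite{zhao}.
Relative motion can supply the missing scale, an idea formalized by the
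\emph{bearing persistently exciting} (BPE) formations of \cite{relaxed}.
For second-order vehicles, Tang \emph{et al.} \cite{tang} introduced a
centralized and a decentralized observer of positions and velocities,
established their global exponential stability, and used the second one for
formation tracking.

The difficult step is to bound the solution $M$ of the Riccati equation that
generates the gain. In \cite{tang} this step rests on two outside results.
First, a lemma of Hamel and Samson \cite[Lemma 2.10]{hs} turns persistent
excitation into a uniform lower bound on the observability Gramian. Second,
Gramian bounds yield bounds on $M$ \cite[Lemmas 2.6 and 2.7]{hs}, by a theory
that goes back to Bucy \cite{bucy} and whose estimates were corrected in
\cite{pengov}. Berkane \cite{berkane} recently sharpened the first result to
a necessary and sufficient condition, which is still to be combined with the
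second. Alternatively, $M$ can be bounded through uniform detectability
\cite{tranninger}, which must then be verified.

We show that these general results can be bypassed for the double
integrator. If the output is $G(t)$ times the position, we solve
$\dot R=G-R$ and place $R$ in a $2\times2$ block matrix $Y$. Differentiating
$\tr(YM)$ and completing a square bounds $M$ from above. Differentiating
$\tr M^{-1}$ bounds it from below. These two computations give global
existence, both bounds and an explicit convergence rate. Theorems 1 and 2 of
\cite{tang} follow under their original hypotheses and for all the gains
allowed there.

Several ingredients are known. The filter is that of Kreisselmeier
\cite{kreis}, and it is the persistence filter of \cite{sukumar}. The
closest recent work is by Bouazza \emph{et al.} \cite{bouazza}, who use the
inverse of the filtered bearing matrix as a control gain and build a block
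Lyapunov matrix from it for double integrators. Their Riccati equation has
no drift matrix or constant term, and it becomes the linear filter upon
inversion, which the equation treated here does not. Identity
\eqref{eq:identity} below is a differential Lyapunov condition for
detectability, of the kind studied in \cite{sanfelice}. Trace inequalities
for Riccati equations appear in, e.g., \cite{delmoral}, and the Lyapunov
function $\delta^\top M^{-1}\delta$ is classical \cite{hs}. Our contribution
is the explicit weight $Y$ and its use in a direct bound on $M$.

Section II fixes the notation and Section III states the assumptions.
Section IV proves the two observer theorems. Section V treats the tracking
controller, and Section VI concludes.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for
the Frobenius norm, and $\mathbb S_+(N)$ for the symmetric positive definite
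$N\times N$ matrices. For a unit vector $y$, let $\pi_y=I-yy^\top$. We
repeatedly use that positive semidefinite matrices $X,Z$ satisfy
$\tr(XZ)\ge0$ and $X\le(\tr X)I$. An error $x$ is \emph{globally
exponentially stable} (GES) if there are $c,\lambda>0$ such that every
solution satisfies
\[
\|x(t)\|\le ce^{-\lambda(t-t_0)}\|x(t_0)\|,\qquad t\ge t_0\ge0 .
\]
Differential equations and inequalities hold almost everywhere.

\subsection{Persistence of excitation}

\begin{definition}
A positive semidefinite matrix function $G$ is \emph{persistently exciting}
(PE), with constants $T,\mu>0$, if
\[
\frac1T\int_t^{t+T}G(\tau)\,d\tau\ge\mu I\qquad\text{for all }t\ge0 .
\]
A direction $y(t)$ is PE if $\pi_{y(t)}$ is PE.
\end{definition}

\subsection{Graph theory}

Let $\mathcal G$ be a fixed undirected graph with $n\ge2$ vertices and $m$
edges, and let $H$ be its incidence matrix for some orientation. In
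dimension $d\ge2$, put
\[
\bar H=H\otimes I_d,\quad L=\bar H^\top\bar H,\quad
C_1=\diag(I_d,0,\dots,0).
\]
If $\mathcal G$ is connected, the kernel of $L$ consists of the vectors with
$n$ equal blocks, and $C_1$ annihilates such a vector only if it is zero.
Hence
\begin{equation}\label{eq:pinned}
\mu L+C_1>0\qquad\text{for every }\mu>0 .
\end{equation}

\subsection{Bearing persistently exciting formations}

Let $\bs p\in\mathbb R^{dn}$ stack the positions of the agents. The blocks
$\bar p_k$ of $\bar{\bs p}=\bar H\bs p$ are the edge vectors, and
$\bar g_k=\bar p_k/\|\bar p_k\|$ are the bearings. The bearing Laplacian is
$L_B=\bar H^\top\Pi\bar H$, where $\Pi=\diag(\pi_{\bar g_k})$. Note that
$0\le L_B\le L$, $\pi_{\bar g_k}\bar p_k=0$ and $L_B\bs p=0$.

\begin{definition}[\cite{relaxed}]
The formation $\mathcal G(\bs p(t))$ is BPE if $\mathcal G$ is connected
and, for some $T,\mu>0$,
\begin{equation}\label{eq:bpe}
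\frac1T\int_t^{t+T}L_B(\tau)\,d\tau\ge\mu L\qquad\text{for all }t\ge0 .
\end{equation}
\end{definition}

\section{Problem formulation}

The vehicles obey $\dot p_i=v_i$, $\dot v_i=u_i$, with known accelerations
$u_i$. In stacked form, with $\bs x=(\bs p,\bs v)$,
\begin{equation}\label{eq:plant}
\dot{\bs x}=A\bs x+B\bs u,\quad
A=\begin{bmatrix}0&I\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\I\end{bmatrix}.
\end{equation}
The letters $A$ and $B$ denote these block matrices in every dimension.

\begin{assumption}\label{as:leader}
Agent 1, the leader, measures $p_1$.
\end{assumption}
\begin{assumption}\label{as:sense}
Neighbors in $\mathcal G$ measure their mutual bearing in a common frame and
exchange the data used by the observers.
\end{assumption}
\begin{assumption}\label{as:bpe}
The bearings are defined for all $t\ge0$, and $\mathcal G(\bs p(t))$ is BPE.
\end{assumption}

In \cite{tang} the leader also measures its velocity, and $\bs p$, $\bs v$
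and $\bs u$ are bounded. Neither condition is needed below. The task is to
construct an estimate $\hat{\bs x}=(\hat{\bs p},\hat{\bs v})$ and to prove
that the error $\bs\delta=(\bs\delta_p,\bs\delta_v)=\hat{\bs x}-\bs x$
decays exponentially.

\section{Bearing-based localization and velocity estimation}

\subsection{Centralized estimation}

Both observers are analyzed with the following lemma.

\begin{lem}\label{lem:main}
Let $C(t)=[\,G(t)\ \ 0\,]\in\mathbb R^{N\times2N}$, where $G$ is measurable,
symmetric and PE with constants $T,\mu$, and $0\le G\le\gamma I$. Let
$Q\in\mathbb S_+(N)$, $S,M_0\in\mathbb S_+(2N)$ and $\kappa\ge\frac12$. Then
the solution of
\begin{equation}\label{eq:cre}
\dot M=AM+MA^\top-MC^\top QCM+S,\quad M(0)=M_0,
\end{equation}
exists on $[0,\infty)$ and satisfies $c_2^{-1}I\le M\le c_1I$ for some
$c_1,c_2>0$ that depend only on $N,\gamma,T,\mu,Q,S,M_0$. With
$s=\lambda_{\min}(S)$, every solution of
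$\dot\delta=(A-\kappa MC^\top QC)\delta$ satisfies, for $t\ge t_0\ge0$,
\begin{equation}\label{eq:rate}
\|\delta(t)\|^2\le c_1c_2\,e^{-s(t-t_0)/c_1}\|\delta(t_0)\|^2 .
\end{equation}
\end{lem}

\begin{proof}
Replacing $(G,Q,\mu)$ by $(G/\gamma,\gamma^2Q,\mu/\gamma)$ does not change
$W:=C^\top QC$, so we take $\gamma=1$. With $J=\diag(G,0)$ and
$q=\lambda_{\min}(Q)$, we have $W\ge qJ^2$ and $\tr W\le\tr Q$.

\emph{Step 1: the weight.} The matrix
\[
R(t)=e^{-t}I+\int_0^te^{\tau-t}G(\tau)\,d\tau
\]
solves $\dot R=G-R$ and satisfies $rI\le R\le I$, where
$r=e^{-T}\min\{1,\mu T\}$. For the lower bound, keep only the first term if
$t\le T$, and only the integral over $[t-T,t]$ if $t>T$. Define
\[
Y=\begin{bmatrix}R&-I\\-I&\frac3rI\end{bmatrix},\qquad
D=\begin{bmatrix}R&-R\\-R&2I\end{bmatrix}.
\]
Since $YA=\left[\begin{smallmatrix}0&R\\0&-I\end{smallmatrix}\right]$,
\begin{equation}\label{eq:identity}
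\dot Y+YA+A^\top Y=J-D .
\end{equation}
For $x=(a,b)$, the inequality
$2|a^\top b|\le\frac r2\|a\|^2+\frac2r\|b\|^2$ gives $Y\ge\frac r2I$, and
$2|a^\top b|\le\|x\|^2$ gives $Y\le\frac4rI$. Moreover,
\begin{align*}
x^\top Dx&=(a-b)^\top R(a-b)+b^\top(2I-R)b\\
&\ge r\big(\|a-b\|^2+\|b\|^2\big)\ge\tfrac r3\|x\|^2 ,
\end{align*}
so that $D\ge\frac{r^2}{12}Y$.

\emph{Step 2: two traces.} Work on the maximal interval on which $M$ exists
and is positive definite. By \eqref{eq:cre} and \eqref{eq:identity},
$\phi=\tr(YM)$ satisfies
\[
\dot\phi=-\tr(DM)+\tr(JM)-\tr(YMWM)+\tr(YS).
\]
The quadratic term absorbs the linear term next to it. Indeed,
$\tr(YMWM)\ge\frac{rq}2\|JM\|_F^2$, whereas
\[
\tr(JM)\le\sqrt{2N}\,\|JM\|_F\le\tfrac{rq}2\|JM\|_F^2+\tfrac N{rq}.
\]
Therefore
\begin{equation}\label{eq:phi}
\dot\phi\le-\tfrac{r^2}{12}\,\phi+\tfrac N{rq}+\tfrac4r\tr S .
\end{equation}
The inverse $P=M^{-1}$ solves
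\begin{equation}\label{eq:P}
\dot P=-PA-A^\top P+W-PSP .
\end{equation}
We have $\|A+A^\top\|=1$, and $2\ell-s\ell^2\le1/s$ for each eigenvalue
$\ell$ of $P$. Hence $\psi=\tr P$ satisfies
\begin{equation}\label{eq:psi}
\dot\psi\le\psi-s\tr(P^2)+\tr Q\le-\psi+\tfrac{2N}s+\tr Q .
\end{equation}
Since $M\le\frac2r\phi I$ and $P\le\psi I$, inequalities \eqref{eq:phi} and
\eqref{eq:psi} give $M\le c_1I$ and $P\le c_2I$, with
\begin{align*}
c_1&=\max\Big\{\tfrac8{r^2}\tr M_0,\
\tfrac{24}{r^4}\big(\tfrac Nq+4\tr S\big)\Big\},\\
c_2&=\max\Big\{\tr M_0^{-1},\ \tfrac{2N}s+\tr Q\Big\}.
\end{align*}
Thus $M$ stays in a compact subset of $\mathbb S_+(2N)$, and the maximal
interval is $[0,\infty)$.

\emph{Step 3: decay.} Let $V=\delta^\top P\delta$. By \eqref{eq:P} and
$P^2\ge P/c_1$,
\[
\dot V=-\delta^\top\big((2\kappa-1)W+PSP\big)\delta\le-\tfrac s{c_1}V .
\]
Together with $\|\delta\|^2/c_1\le V\le c_2\|\delta\|^2$, this is
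\eqref{eq:rate}.
\end{proof}

For the formation, take $C=[\,L_B+C_1\ \ 0\,]$. The output
$\bs y=C\bs x=C_1\bs p$ is available by Assumption \ref{as:leader}.

\begin{thm}[{\cite[Theorem 1]{tang}}]\label{thm:central}
Let Assumptions \ref{as:leader}--\ref{as:bpe} hold. Choose
$\kappa\ge\frac12$, $Q\in\mathbb S_+(dn)$ and $S,M_0\in\mathbb S_+(2dn)$,
for instance $M_0=I$, and let $M$ solve \eqref{eq:cre}. Then the error
$\bs\delta$ of the observer
\[
\dot{\hat{\bs x}}=A\hat{\bs x}+B\bs u+\kappa MC^\top Q(\bs y-C\hat{\bs x})
\]
is GES.
\end{thm}

\begin{proof}
The error obeys $\dot{\bs\delta}=(A-\kappa MC^\top QC)\bs\delta$. The matrix
$G=L_B+C_1$ satisfies $0\le G\le(\|L\|+1)I$. By \eqref{eq:bpe}, its average
over any window of length $T$ is at least $\mu L+C_1$, so $G$ is PE by
\eqref{eq:pinned}. Lemma \ref{lem:main} applies with $N=dn$.
\end{proof}

\subsection{Decentralized estimation}

The cascade of \cite{tang} first estimates the edge states along the PE
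bearings, and then fuses these estimates with constant gains. Let
$\mathcal S_e$ be the set of edges whose bearing is PE. The next assumption
is the hypothesis of \cite[Lemma 4]{tang}, which \cite[Theorem 2]{tang}
inherits.

\begin{assumption}\label{as:const}
For $k\notin\mathcal S_e$, the bearing $\bar g_k$ is constant.
\end{assumption}

Let $\bar v_k$ and $\bar u_k$ be the blocks of $\bar H\bs v$ and
$\bar H\bs u$, and put $\bar x_k=(\bar p_k,\bar v_k)$ and
$\bar C_k=[\,\pi_{\bar g_k}\ \ 0\,]$. For $k\in\mathcal S_e$, the estimate
$\hat{\bar x}_k=(\hat{\bar p}_k,\hat{\bar v}_k)$ is generated by
\begin{equation}\label{eq:edge}
\dot{\hat{\bar x}}_k=A\hat{\bar x}_k+B\bar u_k
-\kappa_kM_k\bar C_k^\top Q_k\bar C_k\hat{\bar x}_k .
\end{equation}
Here $\kappa_k\ge\frac12$, and $M_k$ solves \eqref{eq:cre} with $C=\bar C_k$
and arbitrary positive definite $Q_k$, $S_k$, $M_k(0)$. Let $\bar{\bs\delta}$
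stack the errors $\bar\delta_k=\hat{\bar x}_k-\bar x_k$, $k\in\mathcal S_e$.

\begin{lem}\label{lem:edge}
If the bearings $\bar g_k$, $k\in\mathcal S_e$, are defined for all $t\ge0$
and PE, then $\bar{\bs\delta}$ is GES.
\end{lem}

\begin{proof}
As $\bar C_k\bar x_k=0$, we have
$\dot{\bar\delta}_k=(A-\kappa_kM_k\bar C_k^\top Q_k\bar C_k)\bar\delta_k$.
Apply Lemma \ref{lem:main} with $G=\pi_{\bar g_k}$ and $N=d$.
\end{proof}

For the second level, set $\sigma_k=I_d$ if $k\in\mathcal S_e$. Otherwise
set $\sigma_k=\pi_{\bar g_k}$ and $\hat{\bar p}_k=0$. Let $\hat{\bar{\bs p}}$
stack all the $\hat{\bar p}_k$, and put $\bar\Sigma=\diag(\sigma_k)$ and
$\bar L_B=\bar H^\top\bar\Sigma\bar H$. For gains
$\kappa_{o_1},\kappa_{o_2}>0$, define
\[
\Lambda=\begin{bmatrix}\kappa_{o_1}I\\\kappa_{o_2}I\end{bmatrix},\qquad
F=A-\Lambda\,[\,\bar L_B+C_1\ \ 0\,].
\]

\begin{lem}\label{lem:hurwitz}
Under Assumptions \ref{as:bpe} and \ref{as:const}, $F$ is a constant Hurwitz
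matrix.
\end{lem}

\begin{proof}
The matrix $\bar L_B$ is constant and $\bar L_B\ge L_B(t)$ for all $t$.
Averaging gives $\bar L_B\ge\mu L$, so $\bar L_B+C_1>0$ by
\eqref{eq:pinned}. Diagonalizing $\bar L_B+C_1$ splits $F$ into $2\times2$
blocks, one for each eigenvalue $\ell>0$. Their characteristic polynomials
$\zeta^2+\kappa_{o_1}\ell\zeta+\kappa_{o_2}\ell$ have positive coefficients,
and are therefore Hurwitz.
\end{proof}

\begin{thm}[{\cite[Theorem 2]{tang}}]\label{thm:dec}
Let Assumptions \ref{as:leader}--\ref{as:const} hold and let
$\kappa_{o_1},\kappa_{o_2}>0$. For the cascade of \eqref{eq:edge} and
\begin{equation}\label{eq:fusion}
\begin{aligned}
\dot{\hat{\bs x}}={}&A\hat{\bs x}+B\bs u\\
&+\Lambda\big(\bar H^\top\bar\Sigma(\hat{\bar{\bs p}}-\bar H\hat{\bs p})
+C_1(\bs p-\hat{\bs p})\big),
\end{aligned}
\end{equation}
the error $(\bar{\bs\delta},\bs\delta)$ is GES.
\end{thm}

\begin{proof}
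Subtract \eqref{eq:plant} from \eqref{eq:fusion} and use
$\bar H\hat{\bs p}=\bar{\bs p}+\bar H\bs\delta_p$ to obtain
\begin{equation}\label{eq:err}
\dot{\bs\delta}=F\bs\delta+w,\qquad
w=\Lambda\bar H^\top\bar\Sigma(\hat{\bar{\bs p}}-\bar{\bs p}).
\end{equation}
The $k$th block of $\bar\Sigma(\hat{\bar{\bs p}}-\bar{\bs p})$ is the
position part of $\bar\delta_k$ if $k\in\mathcal S_e$, and it is
$-\pi_{\bar g_k}\bar p_k=0$ otherwise. Thus
\begin{equation}\label{eq:w}
\|w\|\le\|\Lambda\bar H^\top\|\,\|\bar{\bs\delta}\| .
\end{equation}
By Lemmas \ref{lem:edge} and \ref{lem:hurwitz}, system \eqref{eq:err} is a
Hurwitz system with an exponentially decaying input. The conclusion follows
from Lemma \ref{lem:pert} in the Appendix, with $\Delta=0$.
\end{proof}

\section{Observer-based control}

The constants in Lemma \ref{lem:main} are the same for all signals with
given excitation constants. This allows the loop to be closed by a
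continuation argument. Stars denote quantities evaluated along a desired
trajectory $\bs x^*=(\bs p^*,\bs v^*)$, which solves \eqref{eq:plant} with a
continuous input $\bs u^*$. In this section, $\mathcal S_e$ is the set of
edges whose \emph{desired} bearing is PE.

\begin{assumption}\label{as:des}
The desired formation is BPE, the bearings $\bar g_k^*$ with
$k\notin\mathcal S_e$ are constant, and $\|\bar p_k^*(t)\|\ge\rho$ for some
$\rho>0$ and all $k$ and $t$.
\end{assumption}

The last two conditions are not written out in \cite[Proposition 1]{tang}.
The first of them comes with the use of Theorem \ref{thm:dec} there. The
second is a uniform version of the requirement that the desired bearings be
well defined; see Remark \ref{rem:sep}. Let $\tilde{\bs p}=\bs p-\bs p^*$,
$\tilde{\bs x}=\bs x-\bs x^*$ and
$\xi=(\bar{\bs\delta},\bs\delta,\tilde{\bs x})$.

\begin{prop}\label{prop:control}
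Let Assumptions \ref{as:leader}, \ref{as:sense} and \ref{as:des} hold. Fix
the gains and the matrices $M_k(0)$ of the observer \eqref{eq:edge},
\eqref{eq:fusion}, and apply
\[
u_i=u_i^*-\kappa_{p_i}(\hat p_i-p_i^*)-\kappa_{v_i}(\hat v_i-v_i^*)
\]
with $\kappa_{p_i},\kappa_{v_i}>0$. There are $\varepsilon_0,c,\lambda>0$
such that, if $\|\xi(0)\|<\varepsilon_0$, then the solution exists for all
$t\ge0$, the actual formation is BPE, and
\begin{equation}\label{eq:les}
\|\xi(t)\|\le ce^{-\lambda t}\|\xi(0)\| .
\end{equation}
\end{prop}

\begin{proof}
Put $B_x=B\,[\,\diag(\kappa_{p_i}I_d)\ \ \diag(\kappa_{v_i}I_d)\,]$. Then
$\dot{\tilde{\bs x}}=(A-B_x)\tilde{\bs x}-B_x\bs\delta$. Relations
\eqref{eq:err} and \eqref{eq:w} hold as long as the bearings are defined,
with $F$ now depending on time. So $z=(\bs\delta,\tilde{\bs x})$ obeys
\[
\dot z=(F_c+\Delta)z+\begin{bmatrix}w\\0\end{bmatrix},\quad
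F_c=\begin{bmatrix}F^*&0\\-B_x&A-B_x\end{bmatrix},
\]
where $\Delta=\diag(F-F^*,0)$ satisfies
$\|\Delta\|\le\|\Lambda\|\|L\|\|\Pi-\Pi^*\|$. The block $F^*$ is Hurwitz by
Lemma \ref{lem:hurwitz}, and $A-B_x$ is Hurwitz because each polynomial
$\zeta^2+\kappa_{v_i}\zeta+\kappa_{p_i}$ is. Let $\eta$ be the constant that
Lemma \ref{lem:pert} assigns to $F_c$.

Let $\mu$ be the smallest of the excitation levels of the desired formation
and of its PE bearings, each taken with its own window length. The map
$x\mapsto\pi_{x/\|x\|}$ has a bounded derivative on $\|x\|\ge\rho/2$. Hence
there is $\varepsilon>0$ such that $\|\tilde{\bs p}\|\le\varepsilon$ implies
$\|\bar p_k\|\ge\rho/2$ for all $k$, and
\begin{equation}\label{eq:close}
\|\Pi-\Pi^*\|\le\mu/2,\qquad\|\Delta\|\le\eta .
\end{equation}

Suppose $\|\xi(0)\|<\varepsilon$, and let $[0,t_f)$ be the maximal interval
on which the solution exists and $\|\tilde{\bs p}\|<\varepsilon$. For
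$k\in\mathcal S_e$, let $G_k$ equal $\pi_{\bar g_k}$ before $t_f$ and
$\pi_{\bar g_k^*}$ from $t_f$ on. By \eqref{eq:close}, $G_k$ is PE with
level $\mu/2$. Lemma \ref{lem:main} then bounds $M_k$ and $M_k^{-1}$ and
gives exponential decay of $\bar{\bs\delta}$ on $[0,t_f)$. By \eqref{eq:w}
and Lemma \ref{lem:pert}, estimate \eqref{eq:les} holds on $[0,t_f)$, with
$c\ge1$ and $\lambda$ independent of the solution and of $t_f$.

Take $\varepsilon_0=\varepsilon/(2c)$. Then
$\|\tilde{\bs p}\|\le\varepsilon/2$ on $[0,t_f)$, and $\xi$ and the $M_k$
remain bounded. A finite $t_f$ would contradict maximality, so $t_f=\infty$.
Finally, \eqref{eq:close} gives $L_B\ge L_B^*-\frac\mu2L$, so the actual
formation satisfies \eqref{eq:bpe} with level $\mu/2$.
\end{proof}

\begin{remark}\label{rem:sep}
The bound $\|\bar p_k^*\|\ge\rho$ cannot be weakened to $\bar p_k^*\ne0$.
Take $n=2$, $d=3$, $p_1^*=0$ and $p_2^*=e^{-t^2}(\cos t,\sin t,0)$, which is
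a BPE formation, and let $\kappa_{p_i}=2$, $\kappa_{v_i}=3$. With zero
estimation errors, $p_1=0$ and $p_2=p_2^*+\epsilon e^{-t}(0,0,1)$ solve the
closed loop for every $\epsilon>0$. The actual bearing converges to a
constant, so the actual formation is not BPE, however small $\epsilon$ is.
\end{remark}

\section{Conclusion}

For a double integrator with a bounded, persistently exciting position
output, identity \eqref{eq:identity} reduces the bounds on the Riccati
solution to the scalar inequalities \eqref{eq:phi} and \eqref{eq:psi}. This
proves global exponential stability of the centralized observer of
\cite{tang} for BPE formations, and of the decentralized one when every
bearing is also PE or constant. Under Assumption \ref{as:des}, the same
bounds give local exponential tracking.

\appendix

We include the following standard estimate for completeness.

\begin{lem}\label{lem:pert}
For each Hurwitz matrix $F$ there is $\eta>0$ with the following property.
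For each $\nu>0$ there are $c,\lambda>0$ such that, if
$\dot z=(F+\Delta(t))z+w(t)$ on an interval $[t_0,t_f)$ where
$\|\Delta\|\le\eta$ and $\|w(t)\|\le w_0e^{-\nu(t-t_0)}$, then
\[
\|z(t)\|\le c\big(\|z(t_0)\|+w_0\big)e^{-\lambda(t-t_0)}
\]
on that interval.
\end{lem}

\begin{proof}
Let $X>0$ solve $F^\top X+XF=-I$. Put $\eta=1/(8\|X\|)$ and
$\lambda=\min\{\nu/2,\,1/(4\|X\|)\}$. Then $V=z^\top Xz$ satisfies
\[
\dot V\le-\tfrac34\|z\|^2+2\|X\|\|z\|\|w\|
\le-2\lambda V+4\|X\|^2\|w\|^2 .
\]
Integrating gives $e^{2\lambda(t-t_0)}V(t)\le V(t_0)+4\|X\|^2w_0^2/\nu$.
\end{proof}

\end{document}
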